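\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,indentfirst}
\usepackage[shortlabels]{enumitem}
\def\tilde{\widetilde}
\def\hat{\widehat}
\def\bar{\overline}
\def\mN{\mathcal N}
\def\mQ{\mathcal Q}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\GPA{\textup{GPA}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A Short Proof of the Efficiency of Grid Point Approximation for Distributed Nonparametric Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grid point approximation (GPA) computes a kernel regression estimator on a grid and predicts by interpolation. Gao, Pan, Li, Zhang and Wang showed that no asymptotic efficiency is lost when the grid spacing is small relative to the bandwidth, and they gave a four-term expansion of the error. We give a short, self-contained proof of their whole theorem, with the same four terms. The key fact is that the errors at all nearby grid points equal one and the same random variable to first order, and interpolation leaves that variable unchanged. The proof has three features. First, it computes no covariance between grid points and uses only a scalar central limit theorem. Second, it requires of the noise only a finite variance. Third, it covers higher order and multivariate interpolation with a change of exponents.
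\end{abstract}

\section{Introduction}

The Nadaraya--Watson (NW) estimator recovers a regression function by local averaging \citep{nadaraya,watson}. Its numerator and denominator are sums, so it can be computed exactly when the data are spread over many machines. Every new prediction, however, requires another visit to every machine. Earlier divide-and-conquer kernel methods, such as those of \cite{li2013} and \cite{chang}, average local estimates and face the same expense.

The GPA method of \cite{gao} removes this expense. The NW estimator is stored on a grid of spacing $1/J$, and predictions are made by linear interpolation. Their main result, Theorem 1, concerns a sample of size $N$ and a bandwidth $h=CN^{-1/5}$. It states that the GPA and NW estimators share a normal limit if $Jh\to\infty$. It also splits the error into four terms and gives the order of each.

Two lines of research are related to this result. The first concerns fast kernel computation. Binning is treated by \cite{fanmarron} and \cite{hallwand}, and interpolated density estimates by \cite{jones}. The second concerns uniform inference on a grid. \cite{tsyawo} shows that interpolation preserves the weak limit of an estimator with a Donsker representation, a hypothesis that does not hold for kernel smoothers with shrinking bandwidth. \cite{imai} finds the grid size needed by kernel confidence bands. These works do not give the expansion considered here, and the only proof of it that we know is the original one.

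That proof has two stages. In the first, the NW ratio is expanded to third order in its numerator and denominator. The resulting terms are handled by a bivariate central limit theorem, the delta method and nine moment formulas (Appendix A.1 and Lemma S.1 of \citealp{gao}). In the second, the expansion is transferred from the grid to the target point. This takes six more variance and covariance formulas, a determinant argument for correlations, and a lemma on linear combinations of highly correlated variables (their Lemmas S.3--S.5).

We replace both stages by one lemma about a single point $t=x+o(h)$, which rests on three observations. First, once the response is centered at $\mu(t)$, the linear term is one sample mean and the quadratic term is a product of two sample means. Second, the linear term is close in mean square to a variable that does not depend on $t$. The triangle inequality then takes care of interpolation, and the joint behavior of the grid points never has to be studied. Third, at the given bandwidth one mean square bound yields both the mean and the variance assertions for the quadratic term. What remains is one Taylor formula, one mean square distance, one mixed moment and one Lindeberg condition.

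The individual tools are classical. Centering the response and replacing the random denominator by the density is a standard device; see \cite{hardle} and \citet[Chapter 2]{liracine}. \cite{gao} themselves use it for bandwidth selection. The decomposition is theirs, as is the plan of comparing the grid points with a statistic at $x$. The principle that interpolation is harmless when the stochastic part varies slowly also underlies \cite{tsyawo}. Our contribution is the shorter route through these ideas. Apart from elementary facts, the only result we quote is the Lindeberg--Feller theorem.

Section 2 sets up the expansion and states the theorem. Section 3 treats higher order and multivariate interpolation, and Section 4 closes with some remarks. Complete proofs are in the appendix.

\section{The Main Methodology}

\subsection{Model and Notations}

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, where $Y=\mu(X)+\varepsilon$. The covariate $X$ has density $f$ on $[0,1]$. The noise $\varepsilon$ is independent of $X$, with mean $0$ and finite variance $\sigma^2$. For a kernel $K$ and a bandwidth $h$, put $K_h(u)=K(u/h)/h$, $g=\mu f$, and
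\begin{align*}
\hat f(t)=\frac1N\sum_{i=1}^N K_h(X_i-t),\qquad
\hat g(t)=\frac1N\sum_{i=1}^N K_h(X_i-t)Y_i .
\end{align*}
The global NW estimator is $\hat\mu(t)=\hat g(t)/\hat f(t)$, with any fixed value assigned when $\hat f(t)=0$. It does not depend on how the data are allocated to machines. Fix a point $x\in(0,1)$. The bias and variance constants are
\begin{align*}
B(x)=\frac{\kappa_2}{2}\left\{\ddot\mu(x)+2\dot\mu(x)\frac{\dot f(x)}{f(x)}\right\},\qquad
V(x)=\frac{\nu_0\sigma^2}{f(x)},
\end{align*}
where dots denote derivatives, $\kappa_l=\int u^lK(u)\,du$ and $\nu_0=\int K^2(u)\,du$.

For a function $U$ of $(X,Y)$, we write $\bar U$ for its average over the sample. We also write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $c$ for a positive constant that is free of $N$ and may change between appearances. All limits are taken as $N\to\infty$.

\subsection{An Exact Expansion of the Global Estimator}

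For a point $t$ with $f(t)>0$, define
\begin{align*}
W_t=\frac{K_h(X-t)}{f(t)},\quad Z_t=W_t\{Y-\mu(t)\},\quad
Q_1(t)=\bar Z_t,\quad D(t)=\bar W_t-1 .
\end{align*}
Suppressing $t$, we have $Q_1=(\hat g-\mu\hat f)/f$ and $1+D=\hat f/f$. Hence, whenever $\hat f\neq0$,
\begin{align}\label{eq:identity}
\hat\mu-\mu=\frac{Q_1}{1+D}=Q_1-Q_1D+\frac{Q_1D^2}{1+D}.
\end{align}
Set $Q_2=-Q_1D$ and $\mQ=\hat\mu-\mu-Q_1-Q_2$. Multiplying out gives
\begin{align*}
Q_1=-\frac{\mu}{f}(\hat f-f)+\frac1f(\hat g-g),\qquad
Q_2=\frac{\mu}{f^2}(\hat f-f)^2-\frac1{f^2}(\hat f-f)(\hat g-g).
\end{align*}
Thus $Q_1$, $Q_2$ and $\mQ$ are exactly the variables in Appendix A.1 of \cite{gao}. We work only with their factored forms.

\subsection{Distributed Grid Point Approximation}

Let $t_0=j/J$ and $t_1=(j+1)/J$ be adjacent grid points with $t_0\le x\le t_1$. With the weights $q_0=J(t_1-x)$ and $q_1=J(x-t_0)$, the GPA estimator is $\hat\mu_\GPA(x)=\sum_kq_k\hat\mu(t_k)$. Note that
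\begin{align}\label{eq:weights}
q_k\ge0,\qquad \sum_kq_k=1,\qquad \sum_kq_k(t_k-x)=0,\qquad |t_k-x|\le 1/J .
\end{align}
The four terms of the expansion are $\tilde Q_0=\sum_kq_k\mu(t_k)-\mu(x)$ and
\begin{align}\label{eq:terms}
\tilde Q_1=\sum_kq_kQ_1(t_k),\qquad
\tilde Q_2=\sum_kq_kQ_2(t_k),\qquad
\tilde\mQ=\sum_kq_k\mQ(t_k).
\end{align}
We adopt the conditions of \cite{gao}.
\begin{enumerate}[(C1)]
\item (\textsc{Smoothness Condition}) Both $f$ and $\mu$ are twice continuously differentiable.
\item (\textsc{Kernel Function}) $K$ is a symmetric, continuous probability density with support $[-1,1]$.
\item (\textsc{Optimal Bandwidth}) $h=CN^{-1/5}$, where $C>0$ is fixed.
\end{enumerate}
Condition (C1) is needed only near $x$. Condition (C2) gives $\kappa_0=1$ and $\kappa_1=0$. Condition (C3) puts the bias and the standard deviation on a common scale, namely
\begin{align}\label{eq:delta}
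\delta=(Nh)^{-1/2}=C^{-5/2}h^2 .
\end{align}

\begin{theorem}[\citealp{gao}, Theorem 1]\label{thm:main}
Let (C1)--(C3) hold, with $f(x)>0$ and $Jh\to\infty$. Then $\hat\mu_\GPA(x)-\mu(x)=\tilde Q_0+\tilde Q_1+\tilde Q_2+\tilde\mQ$, and
\begin{enumerate}[(a)]
\item $\tilde Q_0$ is nonrandom and $\tilde Q_0=O(1/J^2)$;
\item $\sqrt{Nh}\,\{\tilde Q_1-B(x)h^2\}\to_d\mN(0,V(x))$;
\item $E\tilde Q_2=O(h/N+h^4)$ and $\var(\tilde Q_2)=O\{1/(Nh)^2\}$;
\item $\tilde\mQ=O_p\{1/(Nh)^{3/2}\}$;
\item $\sqrt{Nh}\,\{\hat\mu_\GPA(x)-\mu(x)-B(x)h^2\}\to_d\mN(0,V(x))$.
\end{enumerate}
\end{theorem}

Appendices A.1 and A.2 contain the proof. It shows that $\hat\mu_\GPA(x)$ and $\hat\mu(x)$ both equal $\mu(x)+B(x)h^2+S+o_p(\delta)$, where
\begin{align}\label{eq:S}
S=\frac{1}{Nf(x)}\sum_{i=1}^NK_h(X_i-x)\,\varepsilon_i .
\end{align}
The two estimators therefore differ by $o_p(\delta)$, which explains their common limit. The original argument appeals to Lyapunov's theorem, and so implicitly to a moment of $\varepsilon$ beyond the second. No such moment is used here, not even for the variance bound in (c).

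\section{Some Extensions}

\cite{gao} prove separate theorems for polynomial interpolation and for multivariate covariates. Our argument gives both at once. Let $X$ take values in $[0,1]^p$, fix $x\in(0,1)^p$ and an integer $r\ge2$, and use the product kernel $K_h(u)=h^{-p}\prod_{s=1}^pK(u_s/h)$. Let $\hat\mu_\GPA(x)=\sum_kq_k\hat\mu(t_k)$ for a fixed number of nonrandom nodes $t_k$ and weights $q_k$. Define the four terms as in Section 2.3, and consider the conditions below.
\begin{enumerate}[label=(A\arabic*)]
\item (\textsc{Smoothness Condition}) Both $f$ and $\mu$ are $r$ times continuously differentiable near $x$.
\item (\textsc{Higher Order Kernel}) $K$ is continuous with support $[-1,1]$, $\kappa_0=1$, and $\kappa_l=0$ for $1\le l<r$.
\item (\textsc{Optimal Bandwidth}) $h=CN^{-1/(2r+p)}$, where $C>0$ is fixed.
\item (\textsc{Interpolation Rule}) $|t_k-x|=O(1/J)$, $q_k=O(1)$, and $\sum_kq_kP(t_k)=P(x)$ for each polynomial $P$ of degree less than $r$.
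\end{enumerate}
For $p=1$, Lagrange interpolation at the $r$ nearest grid points satisfies (A4). Indeed, each weight is a product of $r-1$ ratios with numerator $O(1/J)$ and denominator at least $1/J$ in absolute value. For $r=2$, linear interpolation at $p+1$ affinely independent grid points within $O(1/J)$ of $x$ satisfies (A4) too. Its weights solve $\sum_kq_k\big(1,J(t_k-t_0)\big)=\big(1,J(x-t_0)\big)$. This system has a bounded, invertible integer matrix and a bounded right side, so the weights are bounded by Cramer's rule.

Write $\partial_s$ for the derivative in the $s$-th coordinate, and put
\begin{align*}
B_{r,p}(x)=\frac{\kappa_r}{r!\,f(x)}\sum_{s=1}^p\big\{\partial_s^rg(x)-\mu(x)\partial_s^rf(x)\big\},\qquad
V_p(x)=\frac{\nu_0^p\sigma^2}{f(x)} .
\end{align*}

\begin{theorem}\label{thm:general}
Let (A1)--(A4) hold, with $f(x)>0$ and $Jh\to\infty$, and put $\delta=(Nh^p)^{-1/2}$. Then $\hat\mu_\GPA(x)-\mu(x)=\tilde Q_0+\tilde Q_1+\tilde Q_2+\tilde\mQ$, where $\tilde Q_0=O(1/J^r)$, $\|\tilde Q_2\|_2=O(\delta^2)$ and $\tilde\mQ=O_p(\delta^3)$. Moreover, both $\{\tilde Q_1-B_{r,p}(x)h^r\}/\delta$ and $\{\hat\mu_\GPA(x)-\mu(x)-B_{r,p}(x)h^r\}/\delta$ converge in distribution to $\mN(0,V_p(x))$.
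\end{theorem}

Appendix A.3 contains the proof. Theorem 3 of \cite{gao} is the case $p=1$, with $r-1$ as their interpolation order. Their Theorem 4 is the case $r=2$. Those theorems merge $\tilde Q_2+\tilde\mQ$ into a remainder of order $o_p(\delta)$, whereas Theorem \ref{thm:general} bounds each part.

\section{Concluding Remarks}

We have derived the efficiency of the GPA estimator from a statement about the global estimator at one moving point. The grid enters the stochastic analysis only through three facts: the nodes are within $o(h)$ of $x$, the weights are bounded, and the weights sum to one. The results are pointwise and concern a nonrandom bandwidth. It would be useful to find an equally short treatment of the data-driven bandwidths in \cite{gao}, which we have not considered.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

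\section*{Appendix}
\section{Proofs of the Theorems}

\subsection{Properties of the Global Estimator at a Moving Point}

We use the Lindeberg--Feller theorem in the following form \citep[Proposition 2.27]{vdv}. For each $N$, let $\xi=\xi_N$ have mean zero. Suppose that $NE\xi^2\to v<\infty$ and that $NE\{\xi^2I(|\xi|>\eta)\}\to0$ for every $\eta>0$. Then the sum of $N$ independent copies of $\xi$ converges in distribution to $\mN(0,v)$.

\begin{lemma}\label{lem}
Let (C1)--(C3) hold with $f(x)>0$, and let $\delta$ and $S$ be as in \eqref{eq:delta} and \eqref{eq:S}. For every nonrandom sequence $t=t_N$ with $t-x=o(h)$,
\begin{align}\label{eq:lemma}
\|Q_1(t)-B(x)h^2-S\|_2=o(\delta),\quad
\|Q_2(t)\|_2=O(\delta^2),\quad
\mQ(t)=O_p(\delta^3).
\end{align}
Moreover, $S/\delta\to_d\mN(0,V(x))$.
\end{lemma}

\begin{proof}
We take $N$ large throughout, so that $f(t)\ge f(x)/2$ and $|W_t|\le c/h$.

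\medskip
\noindent\textbf{Step 1 (Means).}
For $\phi=f$ or $\phi=g$, expand $\phi$ about $t$. Since $\kappa_0=1$, $\kappa_1=0$ and $\ddot\phi$ is continuous at $x$,
\begin{align}\label{eq:taylor}
\int K(u)\phi(t+hu)\,du=\phi(t)+\frac{\kappa_2}{2}\ddot\phi(x)h^2+o(h^2).
\end{align}
The left side is $E\hat f(t)$ or $E\hat g(t)$, respectively. As $g-\mu f=0$ and $\ddot g-\mu\ddot f=\ddot\mu f+2\dot\mu\dot f$, we obtain
\begin{align}\label{eq:means}
EQ_1(t)=B(x)h^2+o(\delta),\qquad ED(t)=O(\delta).
\end{align}

\noindent\textbf{Step 2 (The linear term).}
Put $\tau=(t-x)/h$, so that $\tau\to0$. A change of variable and bounded convergence give
\begin{align}
hEW_t^2&=\int\frac{K^2(u)}{f^2(t)}f(t+hu)\,du\to\frac{\nu_0}{f(x)},\label{eq:W2}\\
hE(W_t-W_x)^2&=\int\left\{\frac{K(u-\tau)}{f(t)}-\frac{K(u)}{f(x)}\right\}^2f(x+hu)\,du\to0,\label{eq:shift}
\end{align}
since both integrands vanish for $|u|>2$. Now $Q_1(t)-S$ is the sample average of
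\begin{align*}
Z_t-W_x\varepsilon=W_t\{\mu(X)-\mu(t)\}+(W_t-W_x)\varepsilon .
\end{align*}
Wherever $W_t\ne0$, we have $|\mu(X)-\mu(t)|\le ch$. Therefore
\begin{align}\label{eq:close}
E(Z_t-W_x\varepsilon)^2\le ch^2EW_t^2+\sigma^2E(W_t-W_x)^2=o(1/h),
\end{align}
and so $\var\{Q_1(t)-S\}=o(\delta^2)$. Together with \eqref{eq:means} and $ES=0$, this is the first claim in \eqref{eq:lemma}.

\medskip
\noindent\textbf{Step 3 (The quadratic term and the remainder).}
Let $a=Z_t-EZ_t$ and $b=W_t-EW_t$. Then $|b|\le c/h$, and $Ea^2$ and $Eb^2$ are $O(1/h)$ by \eqref{eq:W2} and \eqref{eq:close}. Thus $\|\bar a\|_2$ and $\|\bar b\|_2$ are $O(\delta)$. In the sum $\sum_{i,j,k,l}E(a_ia_jb_kb_l)$, a term vanishes if some index occurs only once. Hence
\begin{align*}
E(\bar a\,\bar b)^2
&=\frac{E(a^2b^2)+(N-1)\big[Ea^2\,Eb^2+2\{E(ab)\}^2\big]}{N^3}\\
&\le\frac{c\,Ea^2}{N^3h^2}+\frac{3\,Ea^2\,Eb^2}{N^2}=O(\delta^6+\delta^4).
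\end{align*}
By \eqref{eq:means}, $Q_1(t)=\bar a+O(\delta)$ and $D(t)=\bar b+O(\delta)$, with nonrandom $O(\delta)$ terms. Multiplying these and using the triangle inequality, we get
\begin{align*}
\|Q_2(t)\|_2\le\|\bar a\,\bar b\|_2+c\delta\big(\|\bar a\|_2+\|\bar b\|_2\big)+c\delta^2=O(\delta^2).
\end{align*}
Also, $Q_1(t)$ and $D(t)$ are $O_p(\delta)$. So $|D(t)|\le1/2$ with probability tending to one, and on that event \eqref{eq:identity} gives $|\mQ(t)|\le2|Q_1(t)|D^2(t)=O_p(\delta^3)$.

\medskip
\noindent\textbf{Step 4 (Normality).}
The variable $S/\delta$ is a sum of $N$ independent copies of $\xi=h\delta W_x\varepsilon$, which has mean zero. By \eqref{eq:W2} with $t=x$, we have $NE\xi^2=\sigma^2hEW_x^2\to V(x)$. Since $|\xi|\le c\delta|\varepsilon|$ and $\varepsilon$ is independent of $X$,
\begin{align*}
NE\{\xi^2I(|\xi|>\eta)\}\le hEW_x^2\cdot E\{\varepsilon^2I(c\delta|\varepsilon|>\eta)\}\to0
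\end{align*}
for every $\eta>0$, because $E\varepsilon^2<\infty$ and $\delta\to0$. The Lindeberg--Feller theorem applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The decomposition holds by the definition of its terms. By \eqref{eq:weights} and Taylor's theorem,
\begin{align*}
\tilde Q_0=\sum_kq_k\{\mu(t_k)-\mu(x)-\dot\mu(x)(t_k-x)\}=O(1/J^2),
\end{align*}
which is (a). Since $Jh\to\infty$, each node satisfies $t_k-x=o(h)$, and Lemma \ref{lem} applies to it. Averaging \eqref{eq:lemma} with the weights $q_k$, which sum to one, gives
\begin{align}\label{eq:average}
\|\tilde Q_1-B(x)h^2-S\|_2=o(\delta),\qquad
\|\tilde Q_2\|_2=O(\delta^2),\qquad
\tilde\mQ=O_p(\delta^3).
\end{align}
The first bound and the normality of $S/\delta$ give (b). The second gives (c), because $|E\tilde Q_2|\le\|\tilde Q_2\|_2=O(h^4)$ by \eqref{eq:delta}, and $\var(\tilde Q_2)\le\|\tilde Q_2\|_2^2=O\{1/(Nh)^2\}$. The third is (d). Finally, $\tilde Q_0=o(h^2)=o(\delta)$, so
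\begin{align*}
\hat\mu_\GPA(x)-\mu(x)=B(x)h^2+S+o_p(\delta),
\end{align*}
and (e) follows from Slutsky's theorem. Lemma \ref{lem} with $t=x$ gives the same representation for $\hat\mu(x)$. \qed

\medskip
The term $h/N$ in (c) is of order $h^6$ under (C3), so the proof has no need to isolate it. Its origin is nevertheless easy to see. We have $EQ_2(t)=-EQ_1(t)ED(t)-\cov(Z_t,W_t)/N$, and this covariance is $O(h)$ because $\int uK^2(u)\,du=0$.

\subsection{Proof of Theorem \ref{thm:general}}

We first check that Lemma \ref{lem} holds with $B_{r,p}(x)h^r$ and $V_p(x)$ in place of $B(x)h^2$ and $V(x)$. By (A3), $\delta=(Nh^p)^{-1/2}$ is a constant multiple of $h^r$.

\medskip
\noindent\textbf{Step 1.}
By (A2), a monomial of degree between $1$ and $r$ integrates to zero against $\prod_sK(u_s)$ unless it is some $u_s^r$. Taylor's theorem therefore turns the right side of \eqref{eq:taylor} into
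\begin{align*}
\phi(t)+\frac{\kappa_r}{r!}\sum_{s=1}^p\partial_s^r\phi(x)\,h^r+o(h^r).
\end{align*}
This yields $EQ_1(t)=B_{r,p}(x)h^r+o(\delta)$ and $ED(t)=O(\delta)$, as in \eqref{eq:means}.

\medskip
\noindent\textbf{Step 2.}
We have $|W_t|\le c/h^p$. The change of variable in \eqref{eq:W2} and \eqref{eq:shift}, now in $p$ dimensions, gives $h^pEW_t^2\to\nu_0^p/f(x)$ and $h^pE(W_t-W_x)^2\to0$. The bound $|\mu(X)-\mu(t)|\le ch$ still holds wherever $W_t\ne0$, so the left side of \eqref{eq:close} is $o(1/h^p)$. The rest of the proof of the lemma uses only these facts, and never the sign of $K$. It applies word for word with $h^p$ in place of $h$.

\medskip
\noindent\textbf{Step 3.}
Let $P$ be the Taylor polynomial of $\mu$ at $x$ of degree $r-1$. By (A4),
\begin{align*}
\tilde Q_0=\sum_kq_k\{\mu(t_k)-P(t_k)\}=O(1/J^r)=o(\delta).
\end{align*}
Condition (A4) also says that the weights are bounded and, on taking a constant polynomial, that they sum to one. The triangle inequality thus gives \eqref{eq:average} with $B_{r,p}(x)h^r$ in place of $B(x)h^2$. Both normal limits now follow from that of $S/\delta$ by Slutsky's theorem. \qed

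\end{document}
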